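# The Price of Device Diversity: Nearly Tight Regret Bounds for Multiuser Collaborative Edge Inference with Known Front-Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiuser collaborative edge inference, devices of $K$ types cut a deep neural network at one of $P+1$ points and offload the remainder to a common server. The recent CANS framework pools back-end feedback over all devices but keeps front-end information within each type. We determine, up to factors polylogarithmic in $P$ and the horizon $T$, the best regret this design permits when front-end latencies are known exactly. We assume bounded mean latencies, arbitrary unknown nonnegative layer costs at the server, an unknown link rate, Gaussian noise, and an arbitrary arrival order fixed in advance. If a type's front-end profile is used only from its first request onward, the minimax regret is $\widetilde\Theta(\min\{\sqrt{PT},K^{1/6}T^{2/3},T^{5/7}\})$. Device diversity thus has a polynomial cost in deep networks, although every unknown latency parameter is shared. If all profiles are announced at the start, the factor $K^{1/6}$ falls to $(1+\ln K)^{1/3}$, and this rate is also tight.

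## I. Introduction

Mobile devices can accelerate deep neural network (DNN) inference by running the first layers locally and the remaining layers on an edge server [1]. The best partition point depends on server and link speeds, which may have to be learned online [2].

Wu, Zhang, Lin, Xu and Liu [3] recently proposed CANS for learning partitions with many users. Their algorithm, FedLinUCB-DW, shares back-end statistics globally, shares front-end statistics within each device type, and initializes the latter from offline early-exit runs. Its stated regret is $\widetilde O(d_b\sqrt T+d_f\sqrt{KT})$, where $d_b$ and $d_f$ are the back-end and front-end feature dimensions. Here $K$ appears only in the front-end term, which suggests that a perfect warm start would make device diversity free.

We test this suggestion when each layer has its own unknown server cost. The structure that remains is that a later cut leaves more work to the device and less to the server. Our contributions, under the assumptions of Section III, are as follows.

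1. We prove a lower bound of order $\min\{\sqrt{PT},K^{1/6}T^{2/3},T^{5/7}\}$ for every algorithm that does not consult a type's profile before its first request. This includes FedLinUCB-DW with any amount of offline data and communication.
2. We match this bound up to logarithmic factors. The exponent $5/7$ comes from a trade-off between learning only for the current type and paying extra to learn for future types.
3. We show that announcing all profiles in advance replaces $K^{1/6}$ by $(1+\ln K)^{1/3}$, with a nearly matching lower bound. Front-end information is therefore worth sharing across types, because it shows which back-end measurements will be reusable.

**Notations.** We write $[n]=\{1,\dots,n\}$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $P$ and $T$. They hide no dependence on $K$.

## II. Related Work

| Approach | Regret with per-layer costs |
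|---|---|
| FedLinUCB-DW [3], one feature per layer | $\widetilde O(P\sqrt{KT})$ |
| Cross-learning UCB [4] | $\widetilde O(\sqrt{PT})$ |
| Discretizing each type separately, as in [5] | $\widetilde O(K^{1/3}T^{2/3})$ |
| EXP4 over discretized curves, as in [6] | $\widetilde O(T^{3/4})$ |
| This paper, profiles on arrival | $\widetilde\Theta(\min\{\sqrt{PT},K^{1/6}T^{2/3},T^{5/7}\})$ |
| This paper, profiles announced | $\widetilde\Theta(\min\{\sqrt{PT},(1+\ln K)^{1/3}T^{2/3},T^{5/7}\})$ |

*Table I. The first row also learns the front-ends. The third and fourth rows are routine adaptations for a known link rate, and are not stated in the cited papers.*

**Collaborative Edge Inference.** Neurosurgeon [1] chooses partitions by offline profiling, while [2] and [3] use linear bandits. The analysis in [3] allows arbitrary feature vectors and gives no lower bound.

**Bandits with a Shared Monotone Curve.** With known front-ends, our problem is a case of cross-learning between contexts [4]. Kleinberg and Leighton [5] established the $T^{2/3}$ rate for pricing against an unknown demand curve. That rate persists for first-price bidding with varying values [4] and for pricing with adversarial inventory [7]. For contextual pricing with non-Lipschitz demand, Xu and Wang obtain $\widetilde O(T^{3/4})$ with adversarial contexts [6] and $\widetilde O(T^{2/3})$ with well-conditioned i.i.d. contexts [8]. Our contexts are entire monotone curves, and our lower bound exceeds $T^{2/3}$. We know of no earlier bound with either of our dependences on $K$.

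**Contexts Known in Advance.** Announcing profiles is a form of transductive learning [9], where the known set of contexts is typically used to reduce the number of policies or the computation. We use it to direct exploration, through an exponential potential in the spirit of online set cover [10].

## III. Problem Formulation

Let $\mathcal P=\{0,\dots,P\}$ be the partition points, or *cuts*. A device of type $k\in[K]$ that uses cut $p$ has mean latency
$$\ell_k(p)=a_k(p)+b(p),\qquad b(p)=F(p)+\beta\psi_p .$$

**Assumption 1.** Each front-end *profile* $a_k:\mathcal P\to[0,1]$ is nondecreasing. The server time $F:\mathcal P\to[0,1]$ is nonincreasing and unknown. The data sizes $\psi_p\in[0,1]$ are known and arbitrary. The inverse link rate $\beta\in[0,1]$ is unknown.

**Assumption 2.** The types $k_1,\dots,k_T$ are fixed in advance but hidden. In round $t$ the learner sees $k_t$, selects $p_t$, and observes $b(p_t)+\eta_t$, where the $\eta_t$ are independent standard Gaussians.

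This is the linear latency model of [3] with one indicator feature per layer, so $d_f=P$ and $d_b=P+1$, and with no heterogeneity inside a type. The learner knows $K,P,T$ and sees all feedback immediately. With $\ell_k^*=\min_p\ell_k(p)$, its regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(\ell_{k_t}(p_t)-\ell^*_{k_t}\big).$$

We compare two forms of perfect warm start.

- **On arrival.** The profile $a_k$ is revealed at the first request of type $k$, before a cut is chosen.
- **Announced.** All $K$ profiles are revealed before round 1. Some types may never arrive.

Let $R_{\rm arr}$ and $R_{\rm ann}$ be the corresponding minimax expected regrets.

**Remark 1.** In FedLinUCB-DW, a type's offline data influence no decision before that type becomes active. Its front-end samples can be simulated from the exact profile. Lower bounds on $R_{\rm arr}$ therefore apply to it.

## IV. Lower Bound

**Theorem 1.** *Under Assumptions 1 and 2, there is an absolute constant $c>0$ such that, for all $P\ge9$, $K\ge1$ and $T\ge2$,*
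$$R_{\rm arr}\ge c\min\{\sqrt{PT},\ K^{1/6}T^{2/3},\ T^{5/7}\},$$
$$R_{\rm ann}\ge c\min\Big\{\sqrt{PT},\ \Big(1+\frac{\ln K}{\ln(36T)}\Big)^{1/3}T^{2/3},\ T^{5/7}\Big\}.$$

In the construction, $r^2$ types arrive one after another. Each has $A$ candidate cuts, one of which is better by $\Delta$. Its profile cancels the advantages found by earlier types and makes the candidates of later types worse by $r\Delta$. A measurement made in advance can help at most $r$ later types, so it saves no more than it costs.

Bounded latency requires $rA\Delta\lesssim1$, and hiding the good cuts requires $T\Delta^2\lesssim r^2A$. This permits regret $r^{1/3}T^{2/3}$. The construction also needs $r\lesssim A$, which gives $r\lesssim T^{1/7}$. All proofs are in the supplementary material.

## V. Algorithms

Both algorithms take a parameter $\kappa\in[1,T^{1/7}]$ and put
$$\Delta=(\kappa/T)^{1/3},\qquad\text{so that}\qquad T\Delta=\kappa/\Delta^2,\quad\kappa\Delta\le1. \tag{1}$$
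The *scales* are the numbers $w=2^i\Delta<2$ with $i\ge0$. Ties are broken by fixed rules.

### A. Calibrating the Link

The back-end $b$ need not be monotone. A short initial phase repairs this, using the truncated variation [11] of $\psi$.

**Lemma 1 (Calibration).** *In $O(\Delta^{-2}\ln T)$ rounds, the learner can compute $\varphi,U:\mathcal P\to[0,1]$, with $U$ nondecreasing, such that $H=b-\varphi-U$ takes values in $[-2,2]$ and, with probability at least $1-1/T$,*
$$H(q)\le H(p)+\Delta\qquad\text{for all }p\le q. \tag{2}$$

Put $\alpha_k=a_k+U$ and $c_k=\alpha_k+\varphi$. Then $\ell_k=c_k+H$, and $\alpha_k$ is nondecreasing with values in $[0,2]$. The learner knows $c_{k_t}$ and observes $Z_t=H(p_t)+\eta_t$.

### B. Rent-or-Probe for Profiles on Arrival

Where the current profile is flat, measurements that help all types are cheap. The profile can be steep in only a few places, and there we list candidates for the current type alone. The threshold between the two cases is
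$$h(w)=\kappa w^3/\Delta^2\ge w .$$

**The tree.** A node $(S,w,z)$ consists of a set of cuts, a scale, and the claim that $z\le H\le z+10w$ on $S$. The root has $S=\mathcal P$, the largest scale, and $z=-2$. The *core* of a node is
$$S^\circ=\{p\in S:\varphi(p)\le\min\nolimits_S\varphi+12h(w)\}.$$

A *probe* of a leaf with $w>\Delta$ collects $\lceil32w^{-2}\ln(2T)\rceil$ samples at each of $u=\min S^\circ$ and $v=\max S^\circ$, possibly from different types. Let $\widehat H(u),\widehat H(v)$ be the sample means when it finishes.

- If $u=v$ or $\widehat H(u)-\widehat H(v)\le3w$, the leaf gets the single child $(S^\circ,w/2,\widehat H(v)-w)$.
- Otherwise it *splits*. Its children are the left and right halves of $S^\circ$ by cardinality, with the same $w$ and $z$.

**The menu.** A node is *steep* for type $k$ if $\alpha_k(\max S)-\alpha_k(\min S)>h(w)$, and *flat* otherwise. In each round, descend from the root into all children of flat nodes, stopping at steep nodes and flat leaves. Build a menu of cuts with *discounts*, which are zero unless stated.

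1. For each steep stopping node and each $i=0,\dots,11w/\Delta$, include the largest $q_i\in S$ with $c_k(q_i)\le\min_Sc_k+i\Delta$.
2. Among the flat stopping leaves, if any, take one minimizing the *index* $z+\min_Sc_k$. If its scale is $\Delta$, include a minimizer of $c_k$ on $S$. Otherwise include the next cut needed by its probe, with discount $\min\{23h(w),3\}$. The probe advances only if this item is played.

A cut $p$ in a steep stopping node is *represented* by $q_i$ with $i=\lceil(c_k(p)-\min_Sc_k)/\Delta\rceil$, if that item exists. A cut in a flat stopping leaf is represented by the item of step 2. All other cuts are represented arbitrarily.

**Selection.** Use the smaller of two expert classes. The first consists of all maps $[K]\to\mathcal P$. The second consists of the rules
$$a\mapsto\arg\min_p\{a(p)+\widetilde F(p)+\widetilde\beta\psi_p\},$$
where $\widetilde F$ is nonincreasing and both $\widetilde F$ and $\widetilde\beta$ take values in $(\Delta/2)\mathbb Z\cap[0,1]$.

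Each expert recommends the representative of its cut. Run EXP4 [12] on the menu, with loss $c_{k_t}(p_t)+Z_t$ minus the discount. Losses are clipped at $\pm(3+2\sqrt{\ln(2T)})$ and rescaled to $[0,1]$. The discount plays the role of the usual optimism bonus.

### C. Catalog-Weighted Search for Announced Profiles

This algorithm weights the latency targets of all types, including those not yet seen. A discovery that would meet many targets is sought at a low rate, since few such discoveries can occur. Set
$$s=\lceil40\ln(2PT)\rceil,\qquad L=2\ln(1920KT),\qquad d=\lceil\log_2(P+1)\rceil,$$
and let $D$ be $d+1$ times the number of scales. The following state is kept separately for each scale $w$.

**Goals and pairs.** The *levels* are the $n\le8/w$ numbers $j\in w\mathbb Z\cap[-2,4)$. The *goals* are the $N\le5K/w$ tuples $G=(k,v)$ with $k\in[K]$ and $v\in w\mathbb Z\cap[0,3]$. Define
$$p(G,j)=\max\{p:c_k(p)+j\le v\}.$$
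The pair $(G,j)$ is initially *live* if this cut exists. It stops being live when it is deleted or when $G$ is settled.

**Weights.** Each level has a rate $\lambda_j$, initially $1/n$. Put
$$\Lambda_G=\sum_{j:(G,j)\text{ live}}\lambda_j,\qquad y_G=\frac{e^{\Lambda_G}}{N}\mathbf 1\{G\text{ unsettled}\},\qquad \mu_j=\sum_{G:(G,j)\text{ live}}y_G .$$
A level with $\mu_j=0$ is retired and keeps its last rate. Other levels are *repaired* as follows.

- If $\lambda_j\mu_j<1$, raise $\lambda_j$ until $\lambda_j\mu_j=2$.
- If $\lambda_j\mu_j>8$, lower $\lambda_j$ until $\lambda_j\mu_j=4$.

Repairs are made one at a time, initially and after each round, until none applies.

**Epochs.** At the start of an *epoch* of level $j$, let $m_j$ be a $y$-weighted median of $p(G,j)$ over its live pairs. Its *left side* consists of the live pairs with $p(G,j)\le m_j$, and its *right side* of those with $p(G,j)\ge m_j$.

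The epoch ends after a round and its repairs if $\lambda_j$ was repaired, if the epoch's monitor (defined next) alarmed, or if either side has weight below $1/(4\lambda_j)$. A new epoch then starts unless $j$ is retired.

**Counters.** A *counter* at level $j$ sums $Z_t-j-2w$ over the observations fed to it. It *alarms* and stops when the sum exceeds $s/w$. Each epoch has its own counter, called its *monitor*.

Round $t$ proceeds as follows.

1. **Offer.** At every scale, each goal $G=(k_t,v)$ may offer a cut at price $v+5w$. A settled goal offers its stored witness. An unsettled goal offers $p(G,j)$ if it has a pair $(G,j)$ on a right side. Cut 0 is always offered at price 3. Let $g_t$ be the cheapest offer and $V_t$ its price.
2. **Open windows.** At each scale, take the goal $G=(k_t,v)$ with the largest $v$ such that $v+5w<V_t$, if there is one. For each live $(G,j)$ and each dyadic interval $I\subseteq[0,2^d)$ containing $p(G,j)$, the round *visits* $(w,j,I)$ at that cut. Each visit opens a *window* $W$, consisting of this and the next $B-1$ visits to $(w,j,I)$, where $B=\lceil16s^2/w^2\rceil$. The window is cancelled if the epoch ends first. It has its own counter, and an independent coin makes it *active* with probability
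$$q_W=\frac{\lambda_j\Delta}{2wLBD}.$$
3. **Play.** If more than $s$ active windows contain this round, *abort* and play cut 0 from now on. Otherwise choose among the following exclusive options.
   - With probability $1/2$, the round is *monitored*. Play $g_t$, and if it came from a right side, feed that level's monitor.
   - With probability $1/(2s)$ each, the round is *allotted* to an active window containing it. Unless its counter has alarmed, play the visited cut and feed the counter.
   - In every remaining case, play $g_t$ and discard the observation.
4. **Update.** An active window that completes in this round *succeeds* if it was allotted at least $2s/w^2$ rounds and never alarmed. For each success at a level $j$, *settle* every goal on the right side of $j$, with witness $p(G,j)$. Then, if a monitor alarmed, delete the pairs on the left side of its level. Finally, make repairs and update the epochs.

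### D. Theoretical Performance Guarantee

**Theorem 2.** *Under Assumptions 1 and 2, with profiles on arrival, Rent-or-Probe with $\kappa=\min\{\sqrt K,T^{1/7}\}$ has expected regret $\widetilde O(\kappa^{1/3}T^{2/3})$.*

**Theorem 3.** *Under Assumptions 1 and 2, with announced profiles and $\kappa=1+\ln K\le T^{1/7}$, Catalog-Weighted Search has expected regret $\widetilde O(\kappa^{1/3}T^{2/3})$.*

For larger $K$, Theorem 2 gives $\widetilde O(T^{5/7})$ in both protocols. One can also minimize $a_{k_t}(p)$ plus a lower confidence bound on $b(p)$, as in [4]. Summing the confidence radii bounds its regret by $\widetilde O(\sqrt{PT})$. Together with Theorem 1, for $P\ge9$ and $T\ge2$ we obtain
$$R_{\rm arr}=\widetilde\Theta\big(\min\{\sqrt{PT},K^{1/6}T^{2/3},T^{5/7}\}\big),$$
$$R_{\rm ann}=\widetilde\Theta\big(\min\{\sqrt{PT},(1+\ln K)^{1/3}T^{2/3},T^{5/7}\}\big).$$

**Case study.** Let $K=\lceil T^{2/7}\rceil$ and $P=\lceil10T^{3/7}\rceil$. Every on-arrival algorithm, including FedLinUCB-DW, has worst-case regret $\Omega(T^{5/7})$. Announced profiles allow $\widetilde O(T^{2/3})$. A polynomial separation requires $P\gg T^{1/3}$, so this does not contradict the $\sqrt T$ rate of [3] for a fixed feature dimension.

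**Remark 2.** Suppose the supplied profiles satisfy Assumption 1 but differ from each device's true profile by up to $\xi$ at every cut. Both algorithms use only back-end feedback, so their regret grows by at most $2\xi T$. This covers offline estimation error and heterogeneity within a type.

### E. Computation and Communication Complexity

Both algorithms run at the server. They need one profile upload per type and one cut index per request. We make no claim of practical efficiency. In particular, the expert classes of Rent-or-Probe are exponentially large, and the logarithmic factors are not optimized.

## VI. Conclusion

We determined the minimax regret of multiuser DNN partitioning with known front-ends and per-layer server costs, up to logarithmic factors. For deep networks, pooling back-end feedback leaves a factor $K^{1/6}$ over the single-type rate until the regret reaches $T^{5/7}$. Announcing profiles reduces that factor to $(1+\ln K)^{1/3}$. We do not know whether this improvement survives when arrivals react to the learner's decisions.

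# Supplementary Material

## Proof of the Regret Lower Bound

Fix integers $r\ge1$ and $A\ge8r$ with $r^2\le T$ and $Ar^2+1\le P$. In this section, put
$$T_1=\lfloor T/r^2\rfloor,\qquad\Delta=\min\Big\{\frac1{8rA},\ \frac r4\sqrt{\frac AT}\Big\}.$$

Label the cuts $1,\dots,Ar^2$ by $(j,g,i)\in[A]\times[r]\times[r]$ in lexicographic order. The types $(g,i)\in[r]^2$ arrive in lexicographic order, each for a *stage* of $T_1$ rounds. Leftover rounds go to the last type and are ignored.

For each $g$, draw an independent uniform injection $J_g:[r]\to[A]$. Let $\chi(j,g,i)=\mathbf 1\{j\in J_g([i])\}$, which is zero if $i=0$ or $j=A+1$. Set $\psi=0$ and
$$F(j,g,i)=\tfrac12-\Delta\big(2rj+g+\chi(j,g,i)\big),$$
$$a_{(g,i)}(j,g',i')=\Delta\big(2r\nu+g+\chi(\nu,g,i-1)\big),\qquad \nu=j+\mathbf 1\{(g',i')>(g,i)\}.$$
At cut 0 set $(a,F)=(0,1)$. At all cuts above $Ar^2$ set $(a,F)=(1,0)$.

The expressions multiplying $\Delta$ are nondecreasing along the cuts and at most $4rA$. Hence Assumption 1 holds.

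**Lemma 2 (Gaps).** *For type $(g,i)$, the cut $(J_g(i),g,i)$ is optimal and every other cut has regret at least $\Delta$. Every cut $(j,g',i')$ with $(g',i')>(g,i)$, called a future cut, has regret at least $r\Delta$.*

*Proof.* The cut $(j,g,i)$ has latency $\frac12-\Delta\mathbf 1\{j=J_g(i)\}$. If $(g',i')<(g,i)$, then $g'+\chi(j,g',i')\le g+\chi(j,g,i-1)$, so the latency is at least $\frac12$. A future cut has latency at least $\frac12+\Delta(2r+1-r-1)$. The remaining cuts have latency 1. ∎

**Lemma 3 (Regret of the Construction).** *Suppose the learner's only information about $J$ comes from its feedback and the profiles of the types that have arrived. Then $\mathbb E\,\mathrm{Reg}(T)\ge T\Delta/12$.*

*Proof.* Let $E_{g,i}$ be the event that both of the following hold:

- before stage $(g,i)$, future cuts with middle index $g$ are played at most $T_1$ times;
- during that stage, its optimal cut is played more than $T_1/2$ times.

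We show $\Pr(E_{g,i})\le1/2$ by a stopped version of the change of measure in [12]. Condition on all entries of $J$ except $J_g(i)$. This entry is uniform on $m=A-r+1\ge A/2\ge4$ values. The profiles up to and including stage $(g,i)$ do not depend on it.

Stop the interaction at the end of this stage, or just before a play that would violate the first condition. Let $\mathbb P_j$ be the law of the stopped interaction when $J_g(i)=j$. Let $\mathbb Q$ be its law when this entry is omitted from $\chi$.

The two back-ends differ only at the cuts $(j,g,i')$ with $i'\ge i$, and there by $\Delta$. These sets are disjoint for different $j$, and they consist of future cuts in all earlier stages. Together they are played at most $2T_1$ times before stopping. The chain rule gives
$$\sum_j\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_j)\le T_1\Delta^2\le A/16 .$$
The $m$ versions of $E_{g,i}$ are disjoint events of the stopped interaction. By Pinsker's and Jensen's inequalities,
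$$\Pr(E_{g,i})\le\frac1m+\sqrt{\frac{A}{32m}}\le\frac12 .$$

If the first condition fails for some $(g,i)$, then plays with middle index $g$ cost at least $r\Delta T_1$. Each $g$ has $r$ stages, so this condition fails for at most $\mathrm{Reg}(T)/(\Delta T_1)$ stages. The second condition fails for at most $2\,\mathrm{Reg}(T)/(\Delta T_1)$ stages. Therefore
$$\frac{3\,\mathbb E\,\mathrm{Reg}(T)}{\Delta T_1}\ge\frac{r^2}2 .$$
Since $r^2T_1\ge T/2$, the lemma follows. ∎

*Proof of Theorem 1.* On arrival, the construction is admissible whenever $r\le\kappa_0:=\sqrt K$.

For the announced protocol, announce every profile that the construction can produce. This list does not depend on $J$. A profile is determined by $(g,i)$ and the set $J_g([i-1])$, so there are at most $r^2A^{r-1}\le(4A)^{r-1}$ of them. When $A\le9T$, it suffices that $r\le\kappa_0:=1+\ln K/\ln(36T)$.

In either case let
$$\rho=\min\{\kappa_0,\ T^{1/7},\ (P/10)^{3/2}T^{-1/2}\}.$$
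If $\rho\ge1$, take $r=\lfloor\rho\rfloor$ and $A=\lceil8(T/r^4)^{1/3}\rceil$. Then $8r\le A\le9(T/r^4)^{1/3}$ and $Ar^2+1\le10r^{2/3}T^{1/3}\le P$. Moreover $\Delta\ge(r/T)^{1/3}/72$. Lemma 3 gives regret $\Omega(\rho^{1/3}T^{2/3})$, which is the claim.

If $\rho<1$, then $P<10T^{1/3}$. Take $r=1$ and $A=P-1$, which uses one profile and gives $T\Delta=\Omega(\sqrt{PT})$. In both cases some fixed $J$ attains the average. ∎

## Proofs of the Regret Upper Bounds

### A. Calibration

*Proof of Lemma 1.* For $\gamma\in[0,1]$, define
$$U_\gamma(p)=\max\sum_{i=1}^m\big(\gamma|\psi_{q_i}-\psi_{p_i}|-\Delta\big),$$
where the maximum is over all, possibly empty, families $p_1<q_1\le p_2<\dots<q_m\le p$. This is nondecreasing in $p$, continuous in $\gamma$, and zero at $\gamma=0$. Appending a pair shows that, for $p<q$,
$$U_\gamma(q)-U_\gamma(p)\ge\gamma|\psi_q-\psi_p|-\Delta. \tag{3}$$

If $U_1(P)\le1$, take $\gamma=1$ and $\widehat\beta=0$.

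Otherwise choose $\gamma$ with $U_\gamma(P)=1$ and a maximizing family. Then $\sum_i|\psi_{q_i}-\psi_{p_i}|=(1+m\Delta)/\gamma$. Draw $i$ uniformly, play $q_i$ and $p_i$, and multiply the difference of the observations by the sign of $\psi_{q_i}-\psi_{p_i}$. Since $F$ has total variation at most 1, the mean of this quantity is within $1/m$ of $\beta(1+m\Delta)/(\gamma m)$.

An average of $O(\Delta^{-2}\ln T)$ repetitions estimates that mean within $\Delta$ with probability at least $1-1/T$. Rescaling and clipping to $[0,1]$ gives $\widehat\beta$ with
$$|\widehat\beta-\beta|\le\Big(\frac1m+\Delta\Big)\frac{\gamma m}{1+m\Delta}=\gamma .$$

In both cases put $\varphi=\widehat\beta\psi$ and $U=U_\gamma$. Then $H=F+(\beta-\widehat\beta)\psi-U$ lies in $[-2,2]$, and (3) implies (2). ∎

By (1), calibration costs $\widetilde O(T\Delta)$. From now on we condition on a calibration satisfying (2) and consider only the later rounds. Regret per round is at most 3, so events of probability $O(1/T)$ contribute $O(1)$.

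### B. Profiles on Arrival

With probability at least $1-1/T$, every finished probe at scale $w$ has both sample means within $w/2$ of the truth. Lemmas 4 and 5 are stated on this event.

**Lemma 4 (Tree Size).** *Every node's claim is correct. There are $O(w^{-1}\ln(2P))$ nodes of scale $w$, and the discounts of all played items sum to $\widetilde O(T\Delta)$.*

*Proof.* A probed node has $\Delta\le w/2$. By (2), on its core,
$$\widehat H(v)-w\le H\le\widehat H(u)+w .$$
If a single child is created with $u\ne v$, this interval has length at most $5w$, so the child's claim holds. The case $u=v$ is immediate, and children of a split inherit the claim.

A split has $H(u)-H(v)>2w$. Consider $m$ split nodes of scale $w$ with equally many split ancestors. They occupy disjoint intervals. Telescoping across them with (2) gives $m(2w-\Delta)\le4$, so $m\le4/w$. A node has $O(\ln(2P))$ split ancestors, so there are $O(w^{-1}\ln(2P))$ splits at scales $w$ and above.

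Every node of scale $w$ lies on a chain of single children that starts at the root or at a child of one of these splits. Each chain has at most one node of that scale, which proves the count.

The total discount at scale $w$ is therefore $\widetilde O(w^{-1}\cdot w^{-2}\cdot h(w))=\widetilde O(\kappa/\Delta^2)$. Now apply (1). ∎

**Lemma 5 (Menu).** *The menu has at most $25/(\kappa\Delta)$ items. If $\ell_k(p)\le\ell_k^*+\Delta$, the representative of $p$ has latency minus discount at most $\ell_k^*+11\Delta$.*

*Proof.* Stopping nodes occupy disjoint intervals, so the steep ones satisfy $\sum h(w)\le2$. Each contributes at most $12w/\Delta\le12h(w)/(\kappa\Delta)$ items. Step 2 adds at most one more. This size bound holds even when probes are inaccurate.

In a flat node, a cut outside the core is worse than the minimizer of $\varphi$ by more than $12h(w)-h(w)-10w\ge\Delta$. Thus $p$ survives the descent and lies in a stopping node.

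If that node is steep, then $c_k(p)\le\min_Sc_k+11w$, so the representative $q_i$ exists. It satisfies $q_i\ge p$ and $c_k(q_i)\le c_k(p)+\Delta$. By (2), $\ell_k(q_i)\le\ell_k(p)+2\Delta$.

If that node is a flat leaf, the smallest index is at most $\ell_k(p)$. When the selected leaf has scale $\Delta$, its item has latency at most its index plus $10\Delta$. Otherwise its item lies in its core, and the latency exceeds the index by at most $13h(w)+10w\le23h(w)$. The discount either covers this excess or equals 3, in which case the discounted latency is nonpositive. ∎

*Proof of Theorem 2.* We use the following guarantee [13, Theorem 4.2]. With $m$ actions, $N$ experts and losses in $[0,1]$, the expected loss of EXP4 exceeds that of any fixed expert by at most $\sqrt{2Tm\ln N}$. Advice and losses may depend on the past. We pad the menus to a common size.

Both expert classes contain a fixed expert whose cut is $\Delta$-optimal for every type. For the second class, round $F$ and $\beta$ down. The smaller class has
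$$\ln N=\widetilde O(\min\{K,1/\Delta\})=\widetilde O(\kappa^2),$$
because $1/\Delta=\kappa^2$ when $\kappa=T^{1/7}$.

Clipping changes each conditional mean loss by $O(1/T)$. Lemmas 4 and 5 now give
$$\mathbb E\,\mathrm{Reg}(T)\le\widetilde O\Big(\sqrt{T\kappa^2/(\kappa\Delta)}\Big)+\widetilde O(T\Delta)=\widetilde O(T\Delta),$$
where the last step uses (1). ∎

### C. Announced Profiles

Fix a scale $w$ and define
$$\Phi=3\sum_j\ln\lambda_j-\sum_Gy_G,\qquad\Gamma=3n\ln(Ln)+3=\widetilde O(1/w).$$
At the start of an epoch, each side has weight at least $\mu_j/2\ge1/(2\lambda_j)$. Hence each side has weight at least $1/(4\lambda_j)$ at the start of every round.

**Lemma 6 (Potential).** *On every run, $\Phi$ is nondecreasing and increases by at most $\Gamma$. At all times, $\lambda_j\le L$, $\Lambda_G\le L$ and $\sum_Gy_G\le\Gamma$. There are $O(L\Gamma)$ repairs and epochs at scale $w$.*

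*Proof.* Deletions and settlements raise $\Phi$ by exactly the weight they remove. View a repair as a continuous change of $\lambda_j$. Then
$$d\sum_Gy_G=\lambda_j\mu_j\,d\ln\lambda_j,\qquad d\Phi=(3-\lambda_j\mu_j)\,d\ln\lambda_j .$$
In both kinds of repair, $d\Phi\ge|d\ln\lambda_j|$. When $\lambda_j$ is lowered, $d\Phi$ is also at least a quarter of the weight removed.

Initially $\Phi\ge-3n\ln n-e$. Let $M$ be the running maximum of 1 and all $\Lambda_G$. Every rate is at most $M$. When a new maximum $M>1$ is attained,
$$e^M/N\le\sum_Gy_G\le3n\ln(Mn)+e\le6n^2M .$$
Since $M\le e^{M/2}$, we get $M\le2\ln(6Nn^2)\le L$. The bounds on $\Phi$ and $\sum_G y_G$ follow. Also, the total downward movement of all weights is at most $4\Gamma$.

We count the three ways in which epochs end.

*Repairs.* A repair changes $\ln(\lambda_j\mu_j)$ by at least $\ln2$, and $d\ln(\lambda_j\mu_j)=(1+\lambda_j)\,d\ln\lambda_j$. It therefore raises $\Phi$ by at least $\ln2/(1+L)$.

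*Monitor alarms.* At most one occurs per round. If the first update of that round at this scale is a settlement, it gains at least $1/(4L)$. Otherwise the deletion gains at least $(1-e^{-\lambda_j})/(4\lambda_j)\ge1/(4+4L)$.

*Loss of side weight alone.* In such an epoch $\lambda_j$ is constant, and the goals having $j$ live lose weight at least $1/(4\lambda_j)$. Charge $\lambda_j$ per unit of this loss, so the epoch collects at least $1/4$. A unit lost by $G$ is charged at most $\Lambda_G\le L$ over all levels. Hence there are at most $16L\Gamma$ such epochs.

Finally, at most $n\le\Gamma$ epochs never end. ∎

A round belongs to at most $(d+1)B$ windows per scale and live pair of the goal chosen in step 2. Since $\Lambda_G\le L$,
$$\sum_{W\ni t}q_W\le1/2. \tag{4}$$

Call a round *crowded* if at least $s$ active windows contain it. Let $C_t$ be the event that no round before $t$ is crowded. The *record* before round $t$ lists the past monitor alarms, together with the coins and success indicators of completed windows.

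Since arrivals are fixed, the record determines all states, offers, visits and windows through round $t$, provided the run has not aborted. The next lemma says that it reveals almost nothing about the other coins.

**Lemma 7 (Hidden Coins).** *A crowded round occurs with probability at most $T2^{-s}$. For each record $\sigma$ before round $t$ and each window $W$ containing $t$,*
$$\Pr(\sigma,\ \text{no earlier abort},\ W\text{ is the only active window containing }t)\ge\tfrac12q_W\Pr(\sigma,C_t).$$

*Proof.* Fix $\sigma$. Let $\zeta$ be the coins of the windows opened through round $t$ but not completed before it, including cancelled windows. For every $\zeta$ that leaves at most $s$ active windows in each earlier round, we claim
$$\Pr(\sigma,\zeta)=Q(\sigma)\prod_{W'}q_{W'}^{\zeta_{W'}}(1-q_{W'})^{1-\zeta_{W'}}, \tag{5}$$
where $Q(\sigma)$ does not depend on $\zeta$.

To see this, freeze the offers, visits and epochs prescribed by $\sigma$. By induction over rounds, the run produces $\sigma$ exactly when the monitors and completed windows behave as recorded in this frozen experiment. Their behavior depends only on their own coins, the rounds assigned to them, and the noise in those rounds. Independently in each round, monitoring has probability $1/2$, and each such active window containing the round has probability $1/(2s)$, whatever $\zeta$ is. This proves (5).

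Given $\sigma$, the event $C_t$ is preserved by switching coins of $\zeta$ off. By (5), for any set $\mathcal X$ of windows containing $t$,
$$\Pr(\sigma,C_t,\text{ all of }\mathcal X\text{ active})\le\Pr(\sigma,C_t)\prod_{W'\in\mathcal X}q_{W'} .$$
Summing over sets of size $s$ and using (4), round $t$ is the first crowded round with probability at most $2^{-s}$.

Summing over singletons shows that, given $\sigma$ and $C_t$, no window containing $t$ is active with probability at least $1/2$. Switch on the coin of $W$ in each such configuration. Earlier rounds then have at most $s$ active windows, so (5) still applies. The probability is multiplied by $q_W/(1-q_W)\ge q_W$. ∎

Let $\mathcal E$ be the event that the following hold until the run ends or aborts.

- For each counter of scale $w$, after any number $i$ of observations, its noise sum has absolute value at most $s/w+iw$.
- Each completed active window of scale $w$ was allotted at least $2s/w^2$ rounds.

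By the exponential martingale inequality, the first condition fails with probability at most $2e^{-2s}$ per counter. By Chernoff's bound, the second fails with probability at most $e^{-s/2}$ per window. At most $T$ counters are ever fed, and at most $sT$ active windows are opened before an abort. Thus $\Pr(\mathcal E)\ge1-1/T$.

Let $\tau_j=\min\{p:H(p)\le j\}$, with $\min\emptyset=\infty$. Call a pair $(G,j)$ *true* if $p(G,j)\ge\tau_j$. Call a window at $(w,j,I)$ *sound* if $I\subseteq[\tau_j,\infty)$.

**Lemma 8 (Correctness of the Tests).** *On $\mathcal E$:*

1. *No true pair is deleted, and every completed active sound window succeeds.*
2. *The witness of a settled goal $(k,v)$ has latency at most $v+5w$ for type $k$.*
3. *Over the rounds feeding any one counter, $\sum(\ell_{k_t}(p_t)-V_t)\le2s/w+4$.*

*Proof.* By (2), $H\le j+w$ on $[\tau_j,P]$. A counter fed only from this range never alarms, so completed active sound windows succeed. A monitor is fed only at cuts $p\ge m_j$. Its alarm therefore implies $m_j<\tau_j$, which proves part 1.

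As long as a counter has not alarmed, its cuts satisfy
$$\sum\big(H(p_t)-j-3w\big)\le2s/w. \tag{6}$$
A successful window has at least $2s/w^2$ observations, so one of its cuts has $H\le j+4w$. That cut lies below $m_j$, because the goal chosen in step 2 makes no offer. By (2), $H\le j+5w$ on $[m_j,P]$, which proves part 2.

Whenever a counter is fed, $c_{k_t}(p_t)\le v-j$ and $V_t\ge v+5w$ for the relevant goal. Part 3 follows from (6), with at most 4 added for the last observation. ∎

**Lemma 9 (Overpriced Rounds).** *Let $N_w$ count the rounds before any abort with $V_t>\ell^*_{k_t}+7w$. Then $\mathbb EN_w=\widetilde O(L/(w^2\Delta))$.*

*Proof.* In such a round, the goal $G=(k_t,v)$ of step 2 exists, is unsettled, and has $v\ge V_t-6w>\ell^*_{k_t}+w$. Take an optimal cut $p^*$ and round $H(p^*)$ up to a level $j$. Then $c_{k_t}(p^*)+j\le v$, so $p(G,j)\ge p^*\ge\tau_j$. On $\mathcal E$, this true pair is live.

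The round thus opens a sound window whose interval is one of the at most $d+1$ maximal dyadic subintervals of $[\tau_j,2^d)$. For each epoch and interval, at most $B$ windows fail to complete. Let $X$ count the sound windows of scale $w$, active or not, whose $B$-th visit occurs in a round $t$ for which $C_t$ holds. If $\mathcal E$ holds and no round is crowded, Lemma 6 gives
$$N_w\le X+O\big((d+1)BL\Gamma\big)=X+\widetilde O(L/w^3). \tag{7}$$

To bound $X$, consider the sound windows of scale $w$ that complete before any abort and are the only active window in their last round. Let $Y$ be the sum of $1/(4\lambda_j)$ over them.

On $\mathcal E$, each of them succeeds and raises $\Phi$ by at least its summand, so $Y\le\Gamma$. On every run $Y\le T\Gamma$, since $1/\lambda_j\le\mu_j\le\Gamma$. Hence $\mathbb EY\le2\Gamma$.

The record before round $t$ determines which sound windows have their $B$-th visit at $t$. Summing Lemma 7 over rounds, records and these windows yields
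$$\mathbb EY\ge\frac{\Delta}{16wLBD}\,\mathbb EX .$$
Thus $\mathbb EX=\widetilde O(L/(w^2\Delta))$. Combine this with (7), $w\ge\Delta$, and the failure probabilities above. ∎

*Proof of Theorem 3.* Before an abort, each round either feeds a window's counter or plays $g_t$. The gap $\ell_{k_t}(g_t)-\ell^*_{k_t}$ is nonnegative and is fixed before the choice in step 3. Its expected sum over all these rounds is therefore twice its expected sum over monitored rounds.

For monitored rounds and rounds feeding a window, split the regret as
$$\big(\ell_{k_t}(p_t)-V_t\big)+\big(V_t-\ell^*_{k_t}\big).$$
On $\mathcal E$, the first term is nonpositive for witnesses and the default offer. In all other cases Lemma 8(3) applies. Let $M_w$ be the number of epochs and active windows of scale $w$. Then
$$\mathbb E\,\mathrm{Reg}(T)\le2\sum_w\Big(\frac{2s}w+4\Big)\mathbb EM_w+3\Big(7T\Delta+\sum_w14w\,\mathbb EN_w\Big)+\widetilde O(T\Delta).$$

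There are $\widetilde O(L/w)$ epochs. Each round opens at most $\Delta/(wB)\le\Delta w$ active windows of scale $w$ in expectation. Hence $\mathbb EM_w\le\widetilde O(L/w)+T\Delta w$, and Lemma 9 gives
$$\mathbb E\,\mathrm{Reg}(T)=\widetilde O(L/\Delta^2+T\Delta).$$
Since $L=O(\kappa+\ln T)$, equation (1) shows that this is $\widetilde O(T\Delta)=\widetilde O(\kappa^{1/3}T^{2/3})$. ∎
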